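# Stream Clipper: A Short Proof of Its Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the approximation bound of "stream clipper", the streaming submodular maximization algorithm of Zhou and Bilmes. The algorithm accepts, buffers or rejects each element according to two thresholds, and then completes its solution greedily from the buffer. The original proof derives a bound in terms of the number of rejected optimal elements, and eliminates this number by a case analysis of first and second derivatives. We show that this elimination can be skipped. If some greedy step gains no more than the lower threshold, the solution is already close to optimal. Otherwise, the classical greedy recursion holds at every step. This proves all three cases of the main theorem in a few lines and in a slightly stronger form. We also prove the bound that depends on the number of rejected optimal elements, and carry the analysis over to adaptive thresholds.

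## 1 Introduction

A large collection of documents or video frames can often be represented well by a few of its members. To choose them, one assigns a score $f(S)$ to each subset $S$ of a finite ground set $V$ and looks for a small set with a high score. Write $f(v|A)\triangleq f(A\cup v)-f(A)$ for the marginal gain of $v$ given $A$. The score is submodular when
$$
f(v|A)\geq f(v|A')\qquad\text{for all } A\subseteq A'\subseteq V \text{ and } v\notin A'. \tag{1}
$$

Throughout, $f$ is submodular, monotone non-decreasing and normalized, i.e., $f(\emptyset)=0$. Given an integer $k\geq1$, we fix an optimal solution $S^*$ of
$$
\max_{S\subseteq V,\ |S|\leq k} f(S). \tag{2}
$$
The offline greedy algorithm achieves a factor $1-1/e$ for (2), because each of its steps closes at least a $1/k$ fraction of the remaining gap to $f(S^*)$ [7].

In the streaming setting, the elements $v_1,\dots,v_n$ of $V$ arrive one at a time, and an element that is not stored is lost. Zhou and Bilmes [8] proposed stream clipper for this setting. Their main result, Theorem 2 of [8], bounds the value of its output in three data-dependent cases. This paper gives a simpler proof of that result.

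### 1.1 Related Work

Thresholding algorithms keep an element when its marginal gain is large enough. Sieve-streaming [1] achieves a factor $1/2-\epsilon$ with $O(k\log k/\epsilon)$ stored elements, which was later reduced to $O(k/\epsilon)$ [4]. Beating $1/2$ by a constant in the worst case requires storing the whole stream, up to a factor polynomial in $k$ [3].

Analyses of thresholding, whether streaming [1], offline [2] or distributed [5, 6], share one observation: once no element has gain above $\tau$, the solution is within $k\tau$ of the optimum. Liu and Vondrák [6, Lemmas 1 and 3] split their proofs according to whether this happens, and describe the single-threshold version as folklore. We borrow this case split.

Greedy selection from a pruned ground set can also be analyzed by allowing an additive error in every step. This gives the bound $(1-1/e)(f(S^*)-k\epsilon)$ of [9, Theorem 1], where $\epsilon$ is the pruning error.

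The closest work is [8] itself, which contains the only earlier proof of the theorem that we know of. It also takes the additive approach. Its Theorem 1 gives a lower bound $g(k_n)$, where $k_n$ counts the rejected elements of $S^*$. Its Lemma 2 computes $g'$ and $g''$. Its Proposition 1 locates the minimum of $g$ at an endpoint of $[0,k]$, using a sign analysis with three branches and the derivative of a further auxiliary function. Its Theorem 2 then compares the two endpoints.

### 1.2 Our Approach

We compare the gain of each greedy step with the lower threshold $\tau^-$. While the greedy gain exceeds $\tau^-$, the chosen element is better than every rejected one, so the rejections cost nothing and the offline analysis applies. As soon as the greedy gain is at most $\tau^-$, every element of $V$ has gain at most $\tau^-$, so the remaining gap is at most $k\tau^-$.

These two outcomes give the two endpoint values of [8] directly. The proof of the main theorem therefore needs none of Theorem 1, Lemma 2 or Proposition 1 of [8]. It consists of Appendices A and B and relies on no outside result. The ingredients are standard, and our contribution is to apply the case split to the greedy stage, where it replaces the minimization of $g$.

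## 2 Stream Clipper

We recall the two versions of the algorithm from [8] and then state the bounds. Theorems 1 and 2 keep the numbers they have in [8].

### 2.1 Naïve Stream Clipper

**Algorithm 1** (Zhou and Bilmes). The input is the stream, the budget $k$, and thresholds $0\leq\tau^-\leq\tau^+$. The solution $S$ and the buffer $B$ start empty.

1. For $i=1,\dots,n$:
   - if $f(v_i|S)\geq\tau^+$ and $|S|<k$, accept $v_i$ into $S$;
   - otherwise, if $f(v_i|S)>\tau^-$, put $v_i$ in $B$;
   - otherwise, reject $v_i$.
2. Repeat $k-m$ times, where $m$ is the size of $S$ after step 1: move an element of $B$ with the largest gain $f(v|S)$ into $S$.

The analysis in [8] assumes that the buffer is large enough for step 2. We do not need this assumption, and let a greedy step on an empty buffer leave $S$ unchanged.

Let $S_n$ and $B_n$ be the solution and the buffer after step 1, and let $S_{sc}$ be the output. Put
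$$
m\triangleq|S_n|,\qquad t\triangleq k-m,\qquad k_n\triangleq|S^*\setminus(S_n\cup B_n)|.
$$
Step 2 produces sets $S_n=A_0\subseteq A_1\subseteq\dots\subseteq A_t=S_{sc}$. We denote their gaps and gains by
$$
d_j\triangleq f(S^*)-f(A_j)\geq0,\qquad \gamma_j\triangleq f(A_{j+1})-f(A_j)=d_j-d_{j+1}\geq 0 .
$$

### 2.2 Advanced Stream Clipper

**Algorithm 2** (Zhou and Bilmes). This version has a buffer limit $b\geq1$ and a step size $\Delta\tau>0$. It starts from thresholds $0\leq\tau^-\leq\tau^+$ and adds two operations to step 1.

- *Swapping.* When $v$ is about to be buffered and $S\neq\emptyset$, choose $u\in S$ so that $S'=(S\setminus u)\cup v$ has the largest value. If $f(S')>f(S)$, do not buffer $v$. Instead, raise $\tau^-$ by $f(u|S')$, raise $\tau^+$ by $(f(S')-f(S))/|S|$, and replace $S$ by $S'$.
- *Cleaning.* After each arrival, while $|B|=b$, set $\tau^-\leftarrow\min\{\tau^-+\Delta\tau,\tau^+\}$ and drop every $v\in B$ with $f(v|S)\leq\tau^-$.

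### 2.3 Approximation Bound

We first consider Algorithm 1. The following lemma collects all that we use about it. Both inequalities appear in [8], and we reprove them in Appendix A.

**Lemma 1.** *We have $f(S_n)\geq m\tau^+$, and for $0\leq j<t$,*
$$
d_j\leq k_n\tau^-+(k-k_n)\gamma_j. \tag{3}
$$

The first bound of [8] depends on $k_n$. Although the main theorem no longer needs it, we prove it in Appendix C for completeness. We use the conventions $0^0=1$ and $e^{-t/0}=0^t$.

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$
f(S_{sc})\geq\left(1-e^{-\frac{k-m}{k-k_n}}\right)\left(f(S^*)-k_n\tau^-\right)+e^{-\frac{k-m}{k-k_n}}\,m\tau^+. \tag{4}
$$

The next result is the main theorem. Its three cases are those of [8].

**Theorem 2.** *The output of Algorithm 1 satisfies*
$$
f(S^*)-f(S_{sc})\leq\max\left\{k\tau^-,\ \left(1-\tfrac1k\right)^{k-m}\left(f(S^*)-m\tau^+\right)\right\}. \tag{5}
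$$
*Moreover, the following hold.*

*Case 1: if $f(S^*)\leq k_n\tau^-+m\tau^+$, then*
$$
f(S_{sc})\geq m\tau^+\geq\frac mk\cdot\frac{f(S^*)}2. \tag{6}
$$

*Case 2: if $k_n\tau^-+m\tau^+<f(S^*)<e^{1-m/k}k\tau^-+m\tau^+$, then*
$$
f(S_{sc})\geq f(S^*)-k\tau^-. \tag{7}
$$

*Case 3: if $f(S^*)\geq e^{1-m/k}k\tau^-+m\tau^+$, then*
$$
f(S_{sc})\geq\left(1-e^{-1+m/k}\right)f(S^*)+e^{-1+m/k}\,m\tau^+. \tag{8}
$$

**Remarks:** Inequality (5) says that the loss from rejection and the loss from greedy selection do not add up: only the larger one is paid. Each threshold appears in just one of the two terms, which makes it easy to find thresholds that work for every order of the stream.

**Corollary 1.** *Let $c\in[1/2,1]$ and $\alpha=c\,e^{1/c-2}$. If $\tau^-\leq\alpha f(S^*)/k$ and $\tau^+\geq c\,f(S^*)/k$, then Algorithm 1 achieves $f(S_{sc})\geq(1-\alpha)f(S^*)$ on every order of the stream.*

As $c$ goes from $1/2$ to $1$, the factor $1-\alpha$ covers the range $[1/2,\,1-1/e]$ studied in [8]. The corollary does not bound the buffer size, so it is consistent with [3].

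A small lower threshold is necessary for such factors. Corollary 1 of [8] states the factor $1-1/e$ for $m=0$ in both Cases 2 and 3. In Case 3 this follows from (8), but in Case 2 it can fail. Take $k=3$, $\tau^-=1$, $\tau^+=3$, and let $V$ be the disjoint union of $X$ and $Y$ with $|X|=3$ and $|Y|=2$. For $f(S)=2\min\{1,|S\cap X|\}+|S\cap Y|$, the algorithm buffers $X$ and rejects $Y$. This run is in Case 2, with $m=0$, $k_n=2$, $f(S^*)=4$ and $f(S_{sc})=2$.

**Remarks:** Theorems 1 and 2 carry over to Algorithm 2 with the final values of the thresholds. The second inequality in (6) then requires that these values still satisfy $\tau^-\leq\tau^+$. Appendix E gives the details.

## 3 Conclusion

The greedy stage of stream clipper behaves like offline greedy until its gain falls to the lower threshold, and from then on its solution is within $k\tau^-$ of the optimum. This observation proves the three-case bound of Zhou and Bilmes without optimizing over the number of rejected optimal elements.

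## A Proof of Lemma 1

*Proof.* Each of the $m$ accepted elements raised $f(S)$ by at least $\tau^+$, so $f(S_n)\geq m\tau^+$.

For (3), monotonicity and submodularity give
$$
d_j\leq f(A_j\cup S^*)-f(A_j)\leq\sum_{v\in S^*\setminus A_j}f(v|A_j).
$$
Exactly $k_n$ terms come from rejected elements. Each such element had gain at most $\tau^-$ with respect to a subset of $A_j$, so its term is at most $\tau^-$ by (1). There are at most $k-k_n$ other terms. They come from elements still in the buffer, so each is at most the greedy gain $\gamma_j$. ∎

## B Proof of Theorem 2

*Proof.* Let $D\triangleq f(S^*)-m\tau^+$. By Lemma 1, $0\leq d_0\leq D$ and
$$
d_j\leq k\max\{\tau^-,\gamma_j\}\qquad(0\leq j<t).
$$
If $\gamma_j\leq\tau^-$ for some $j$, then $d_t\leq d_j\leq k\tau^-$. Otherwise, for every $j$ we have $d_j\leq k\gamma_j$, and so $d_{j+1}=d_j-\gamma_j\leq(1-1/k)d_j$. Hence $d_t\leq(1-1/k)^tD$. This proves (5).

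Since $1-1/k\leq e^{-1/k}$, it follows that
$$
d_t\leq\max\left\{k\tau^-,\ e^{-1+m/k}D\right\}.
$$
In Case 2 the first term is the maximum, which gives (7). In Case 3 the second term is the maximum, which gives (8). In Case 1, $f(S^*)\leq k_n\tau^-+m\tau^+\leq2k\tau^+$ and $f(S_{sc})\geq f(S_n)\geq m\tau^+$, which gives (6). ∎

## C Proof of Theorem 1

This is the recursion of [7] as used in [8], arranged so that the cases $k_n=k$ and $\gamma_j=0$ need no separate argument.

*Proof.* Let $q=k-k_n$, $\theta=e^{-1/q}$ and $\delta_j=d_j-k_n\tau^-$. Then $0\leq\theta<1$ and $q(1-\theta)\leq1$, including when $q=0$ and $\theta=0$. By (3),
$$
(1-\theta)\delta_j\leq(1-\theta)q\gamma_j\leq\gamma_j=\delta_j-\delta_{j+1}.
$$
Thus $\delta_{j+1}\leq\theta\delta_j$, and
$$
\delta_t\leq\theta^t\delta_0\leq\theta^t\left(f(S^*)-k_n\tau^--m\tau^+\right).
$$
Substituting $\delta_t=f(S^*)-k_n\tau^--f(S_{sc})$ gives (4). ∎

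## D Proof of Corollary 1

*Proof.* The first term in (5) is at most $\alpha f(S^*)$ by assumption. With $s=1-m/k$, the second is at most $e^{-s}(1-c+cs)f(S^*)$. The inequality $1+x\leq e^x$ gives
$$
1-c+cs=c\left(1+(s+1/c-2)\right)\leq c\,e^{s+1/c-2}=\alpha e^s.
$$
So the second term is also at most $\alpha f(S^*)$. ∎

## E Extending the Analysis to Algorithm 2

The two invariants below and the swapping inequality (9) are due to [8].

**Theorem 3.** *Consider a terminating run of Algorithm 2, and let $\tau^-$ and $\tau^+$ be its final thresholds. Then Theorems 1 and 2 hold for this run, except possibly for the second inequality in (6). That inequality holds in Case 1 whenever $\tau^-\leq\tau^+$.*

*Proof.* Appendices B and C use only Lemma 1, together with $\tau^-\leq\tau^+$ for the second inequality in (6). It therefore suffices to establish Lemma 1. In the rest of this proof, $\tau^-$ and $\tau^+$ denote the current thresholds during step 1.

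The first invariant is $f(S)\geq|S|\tau^+$. An acceptance raises the left side by at least $\tau^+$ and the right side by exactly $\tau^+$. A swap raises both sides equally, and cleaning changes neither. Hence $f(S_n)\geq m\tau^+$ at the end of step 1.

If $m=k$, then (3) is vacuous, so assume $m<k$. Then $|S|<k$ throughout step 1, and an element $v$ is buffered only when $\tau^-<f(v|S)<\tau^+$. Cleaning starts only immediately after such an event, so it never lowers $\tau^-$. Thus $\tau^-$ is non-decreasing.

The second invariant is that $f(w|S)\leq\tau^-$ for every $w$ that has been processed and is not in $B$. This is trivial for $w\in S$, and it is true when $w$ is rejected or dropped from $B$. Acceptances preserve it by (1). For a swap $S'=(S\setminus u)\cup v$, we have $S'\cup u=S\cup v$, so
$$
f(w|S')\leq f(S\cup v\cup w)-f(S')=f(w|S\cup v)+f(u|S')\leq f(w|S)+f(u|S'). \tag{9}
$$
The swap raises $\tau^-$ by $f(u|S')$, so it also preserves the invariant.

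At the end of step 1, every $w\notin S_n\cup B_n$ therefore satisfies $f(w|S_n)\leq\tau^-$. The proof of (3) in Appendix A applies with these elements as the rejected ones. ∎

**Remarks:** The exception in Theorem 3 cannot be removed. Take $k=1$, initial thresholds $9$ and $11$, and a modular $f$ whose elements arrive with weights $100$, $101$ and $109$. The first is accepted. The second replaces it and moves the thresholds to $\tau^-=109$ and $\tau^+=12$. The third is rejected. This run is in Case 1, but $m\tau^+=12<f(S^*)/2$.
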